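\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bY}{\mathbf{Y}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}

\title{\bf A short proof of adaptation for spatially distributed Gaussian processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the posterior distribution obtained by fitting independent, randomly rescaled Gaussian processes on the cells of a partition of the design space. Szabo, Hadji and van der Vaart proved that it adapts to the smoothness of the regression function. We give short, direct proofs of their general theorems and of their minimax results for integrated Brownian motion and the Mat\'ern process. The general adaptation theorem follows from the Cauchy--Schwarz inequality with an explicit weight. The minimax results follow from the independence of the sum and the difference of two i.i.d.\ Gaussian vectors, and need no tests, sieves, entropy bounds or small ball estimates. The argument also bounds the posterior risk, allows more machines and covers every Mat\'ern regularity.
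\end{abstract}

\section{Introduction}
Gaussian process (GP) priors are widely used for regression and classification \cite{RW}, but the cost of computing the posterior grows cubically with the sample size $n$. One remedy is to divide the observations over $m$ machines and to combine the local posteriors. If the division is random, then the usual ways of tuning the prior fail to adapt to unknown smoothness \cite{SvZ}. An alternative is to give each machine one region of the design space and to paste the local fits together \cite{KMH}.

Szabo, Hadji and van der Vaart \cite{SHV} proved that the spatial method does adapt. Their main result has a general form (Theorem~4, with Theorem~2 as its non-adaptive companion) and a concrete form for integrated Brownian motion and the Mat\'ern process (Corollaries~6--9). They derive the general form from the testing theory of \cite{GvdV07}, supplemented by an Orlicz norm bound on the evidence. Most of the work lies in the concrete form, for which they follow the route of \cite{vdVvZ08,vdVvZ09}. This requires sieves, small ball probabilities on short intervals, entropies of balls in reproducing kernel Hilbert spaces, the Kuelbs--Li and Li--Linde arguments that link the last two, and the Gaussian correlation inequality. Rescaled Mat\'ern priors on a single machine are studied in \cite{FB}.

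Several ways around this machinery are known. Tests can be avoided by taking square roots of integrated likelihoods \cite{Walker,WLP}, also for non-identically distributed data \cite{Xing,MH}, but a covering of the parameter space is still needed. Coverings can be avoided by raising the likelihood to a power below one \cite{WH,Zhang,BPY}, but this changes the posterior. For Gaussian priors a log-determinant controls the evidence \cite{SKF} and, under squared loss, the risk of tempered posteriors \cite{Flynn}. With Gaussian errors one can also use conjugacy. In this way \cite{Durastanti} obtains adaptation on the sphere, up to a logarithm, for empirical Bayes selection from a finite grid.

In this paper we prove both forms of the result of \cite{SHV} without invoking a contraction theorem. For the general form we keep the square root scheme of \cite{WLP,MH}, the evidence bound of \cite{GGvdV} and the union bound over machines of \cite{SHV}. The step that is usually carried out with minimax tests, or with predictive densities of convex sets, is done by completing a square. The weight used there is a relative of the explicit robust tests in \cite{Birge,MBS}.

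The larger saving is in the concrete form. We show that a likelihood integrated against a Gaussian prior is at most a determinant times the \emph{square} of an integrated half-power likelihood (Lemma~\ref{lem:square}). The ordinary posterior can then be treated like a tempered one, by Jensen's inequality, in regression and classification alike. The lemma uses the rotation familiar from Fernique's theorem \cite{Fernique}; for log-convex functions, moment comparisons of this type appear in \cite{DP}. We are not aware of an earlier use of it for posterior contraction. After this step it only remains to estimate the determinant and to approximate the true function.

Section~\ref{sec:general} sets up the model and states the general results, Section~\ref{sec:examples} treats the two priors, and Section~\ref{sec:discussion} contains some comments. The proofs are in Appendices~\ref{app:general} and~\ref{app:examples}. Appendix~\ref{app:aux} states the textbook facts on Gaussian measures and wavelets that we quote. None of these is used in the proofs of the two adaptation theorems, Theorems~\ref{thm:adapt} and~\ref{thm:risk}.

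The H\"older and Sobolev spaces are denoted by $C^\beta$ and $H^\beta$. For symmetric matrices, $K\preceq K'$ means that $K'-K$ is positive semidefinite. The centred normal law with covariance $K$ is $\gamma_K$, so that
\begin{equation}\label{eq:gauss}
\int e^{-\theta|v|^2}\,d\gamma_K(v)=\det(I+2\theta K)^{-1/2},\qquad \theta\ge0.
\end{equation}

\section{Spatially distributed posteriors}\label{sec:general}
We observe independent variables $Y_1,\ldots,Y_n$ at fixed design points $x_1,\ldots,x_n$. The variable $Y_i$ has density $p_{f_0,i}$, for an unknown bounded function $f_0$. The main examples have the form
\begin{equation}\label{eq:model}
p_{f,i}(y)=\exp\bigl\{yf(x_i)-b(f(x_i))\bigr\},\qquad 0\le b''\le c\ \text{ on }\RR,
\end{equation}
relative to a suitable dominating measure. Logistic regression has $b(t)=\log(1+e^t)$ and $c=1/4$. Regression with $\mathcal N(0,\sigma^2)$ errors has $b(t)=t^2/(2\sigma^2)$ and $c=\sigma^{-2}$, after the responses are divided by $\sigma^2$.

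The design space is partitioned into cells $\cD^{(1)},\ldots,\cD^{(m)}$, each containing $N=n/m$ design points. Machine $k$ has a prior $\Pi^{(k)}$ on bounded functions on $\cD^{(k)}$, which it updates with the data $\bY^{(k)}$ in its cell. The aggregated posterior $\Pi_{n,m}(\cdot|\bY)$ is the law of $\sum_k 1_{\cD^{(k)}}f^{(k)}$, for independent draws $f^{(k)}\sim\Pi^{(k)}(\cdot|\bY^{(k)})$.

Let $\|\cdot\|_{\infty,k}$ be the supremum norm on $\cD^{(k)}$, let $\|f\|_n^2=n^{-1}\sum_i f(x_i)^2$, and put
$$h_i(f,f_1)^2=\int\bigl(\sqrt{p_{f,i}}-\sqrt{p_{f_1,i}}\bigr)^2,\qquad
H_k=\sum_{i:\,x_i\in\cD^{(k)}}h_i^2,\qquad d_n^2=\frac1n\sum_{k=1}^mH_k.$$

\subsection{Posterior contraction}
The first two theorems are not restricted to model \eqref{eq:model}. They use the following assumption, which is implied by Assumption~1 of \cite{SHV}.

\begin{assumption}\label{ass}
There are constants $A,A'$ such that, for all bounded $f,f_1$ and all $x_i\in\cD^{(k)}$,
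$$\E_f\log\frac{p_{f,i}}{p_{f_1,i}}(Y_i)\le A\|f-f_1\|_{\infty,k}^2,\qquad
\var_f\log\frac{p_{f,i}}{p_{f_1,i}}(Y_i)\le A'\|f-f_1\|_{\infty,k}^2.$$
\end{assumption}

Model \eqref{eq:model} satisfies this with $A=c/2$ and $A'=c$. For a given rate $\eps_n$, we require of the number of machines that
\begin{equation}\label{eq:m}
\text{either}\quad n\eps_n^2/m^2\to\infty,\qquad\text{or}\quad\text{\eqref{eq:model} holds and } m=o(n\eps_n^2/\log n).
\end{equation}

Suppose first that $\Pi^{(k)}$ is a centred Gaussian measure on a separable Banach space of functions with norm $\|\cdot\|_{\infty,k}$, with reproducing kernel Hilbert space (RKHS) $\HH^{(k)}$. Its concentration function is
$$\phi^{(k)}_{f_0}(\eps)=\inf_{h\in\HH^{(k)}:\,\|h-f_0\|_{\infty,k}\le\eps}\|h\|^2_{\HH^{(k)}}-\log\Pi^{(k)}\bigl(\|f\|_{\infty,k}<\eps\bigr).$$

\begin{theorem}[{\cite[Theorem 2]{SHV}}]\label{thm:nonadapt}
Suppose that Assumption~\ref{ass} and \eqref{eq:m} hold, and that $\phi^{(k)}_{f_0}(\eps_n)\le N\eps_n^2$ for every $k$. Then there is a constant $M$ such that
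\begin{equation}\label{eq:contract}
\E_0\Pi_{n,m}\bigl(d_n(f,f_0)^2>M\eps_n^2\,\big|\,\bY\bigr)\to0.
\end{equation}
\end{theorem}

In particular \eqref{eq:contract} holds with any $M_n\to\infty$ in place of $M$. The proof is in Section~\ref{sec:proof:nonadapt}.

\subsection{Adaptation}
To adapt, each machine draws its own scale $\tau>0$ from a law $Q$ and takes $\Pi^{(k)}$ to be the law of $x\mapsto G_{\tau x}$, for a Gaussian process $G$ independent of $\tau$. The next theorem applies to these hierarchical priors, and equally to any other local priors. We write $\mathcal C(\eps,\cF,\|\cdot\|)$ for the number of balls of radius $\eps$ needed to cover $\cF$.

\begin{theorem}[{\cite[Theorem 4]{SHV}}]\label{thm:adapt}
Suppose that Assumption~\ref{ass} and \eqref{eq:m} hold. Suppose that there are constants $\kappa>1+A$ and $c_1,c_2>0$, and measurable sets $\cF_{n,k}$, such that for every $k$,
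\begin{align}
\Pi^{(k)}(f\notin\cF_{n,k})&\le e^{-\kappa N\eps_n^2},\label{eq:rem}\\
\Pi^{(k)}\bigl(\|f-f_0\|_{\infty,k}\le\eps_n\bigr)&\ge e^{-N\eps_n^2},\label{eq:mass}\\
\log \mathcal C(c_1\eps_n,\cF_{n,k},\|\cdot\|_{\infty,k})&\le c_2N\eps_n^2.\label{eq:ent}
\end{align}
Then \eqref{eq:contract} holds with $M=2\kappa+4c_2+8Ac_1^2$.
\end{theorem}

The proof is in Section~\ref{sec:proof:adapt}.

\begin{remark}\label{rem:const}
The statement in \cite{SHV} has $\kappa=4$ and leaves the constant $A$ implicit; the proof given there takes $A=1$. Theorem~\ref{thm:adapt} allows $\kappa=4$ for every $A<3$. For large $A$ the number $4$ must be increased, as the example in Section~\ref{sec:const} shows. None of the other results restricts $A$ or $\sigma$.
\end{remark}

Verifying \eqref{eq:rem}--\eqref{eq:ent} is the laborious part of \cite{SHV}. In model \eqref{eq:model} it can be skipped. Fix $k$, let $G$ be centred, and identify a function with the vector in $\RR^N$ of its values at the design points in $\cD^{(k)}$, with Euclidean norm $|\cdot|$. Let $K_\tau$ be the covariance matrix of the vector $(G_{\tau x_i})$, and define
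\begin{gather*}
\cE=-\log\int e^{-c|f-f_0|^2/2}\,d\Pi^{(k)}(f),\qquad \Delta(\tau)=\log\det(I+2cK_\tau),\\
\Gamma(\tau)=\Delta(2^j)+|j|\quad\text{for } 2^{j-1}<\tau\le2^j,\ j\in\ZZ.
\end{gather*}

\begin{theorem}\label{thm:risk}
In model \eqref{eq:model}, suppose that $\tau K_\tau\preceq\tau'K_{\tau'}$ whenever $\tau\le\tau'$. Then, for every law $Q$ and every $\lambda>0$,
$$\E_0\int H_k(f,f_0)\,d\Pi^{(k)}(f|\bY^{(k)})\le 4+\cE+\frac1\lambda\Bigl(\cE+\log\int e^{\lambda\Gamma}\,dQ\Bigr).$$
In Gaussian regression, $H_k(f,f_0)$ may be replaced by $|f-f_0|^2/(4\sigma^2)$.
\end{theorem}

The proof is in Section~\ref{sec:proof:risk}. Since $nd_n^2=\sum_kH_k$, the bounds for the separate machines add up to a bound for the aggregated posterior.

\section{Examples}\label{sec:examples}
In this section the model is \eqref{eq:model}, the cells are the intervals $I^{(k)}=(\frac{k-1}m,\frac km]$, and $n\ge2$. The process $G$ has a regularity parameter $\alpha>0$, and $f_0\in C^\beta([0,1])$ with $0<\beta\le\alpha$. Set
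$$J=n^{1/(2\beta+1)},\qquad \tau_n=J^{1-\beta/\alpha},\qquad u(\tau)=\frac{(n\tau^{2\alpha})^{1/(2\alpha+1)}}m,$$
so that $u(\tau_n)=J/m$. The scale is either deterministic, with $\tau\asymp\tau_n$, or is drawn from a density $g$ satisfying
\begin{equation}\label{eq:hyper}
n^{-D_0}e^{-D_1u(\tau)}\le g(\tau)\le n^{D_0}e^{-D_2u(\tau)},\qquad\tau>0,
\end{equation}
for positive constants $D_0,D_1,D_2$. The second choice does not involve $\beta$. It is the hyper-prior of \cite{SHV}, except that we allow powers of $n$ instead of constant prefactors, to leave room for the normalisation of $g\propto e^{-u}$. Constants in $\lesssim$ depend only on $\alpha$, $\beta$, $c$, the H\"older norm of $f_0$ and the fixed constants in the prior. They do not depend on $n$, $m$, the design or the parameter $B$ below.

\subsection{Integrated Brownian motion}
For an integer $\ell\ge0$ and $B>0$, let $\alpha=\ell+1/2$ and
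\begin{equation}\label{eq:ibm}
G_t=B\sum_{j=0}^\ell\zeta_j\frac{t^j}{j!}+\int_0^t\frac{(t-s)^\ell}{\ell!}\,dW_s,\qquad t\ge0,
\end{equation}
where the $\zeta_j$ are standard normal, $W$ is a Brownian motion, and all are independent.

\begin{corollary}\label{cor:ibm}
For the process \eqref{eq:ibm} and either choice of scale,
$$\E_0\int d_n(f,f_0)^2\,d\Pi_{n,m}(f|\bY)\lesssim n^{-\frac{2\beta}{2\beta+1}}+\frac mn\bigl(\log n+\log(1+B^2)+B^{-2}\bigr).$$
In Gaussian regression the same bound holds for $\|f-f_0\|_n^2$.
\end{corollary}

The first term equals $J/n$. It dominates if $m\lesssim J/\log n$ and $m/J\le B^2\le e^{J/m}$, and then Markov's inequality gives
\begin{equation}\label{eq:minimax}
\E_0\Pi_{n,m}\bigl(d_n(f,f_0)\ge M_nn^{-\beta/(2\beta+1)}\,\big|\,\bY\bigr)\to0\quad\text{for every }M_n\to\infty,
\end{equation}
and likewise for $\|\cdot\|_n$ in Gaussian regression. Since $n^{1/(2\ell+2)}\le J$, these conditions on $m$ and $B$ follow from those of Corollary~6 of \cite{SHV}, and also from those of Corollary~7. Both corollaries are thus recovered.

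\subsection{The Mat\'ern process}
For $\alpha>0$, let $G$ be the centred stationary Gaussian process with spectral density
\begin{equation}\label{eq:matern}
\rho(\omega)=C_\alpha(c_\alpha+\omega^2)^{-\alpha-1/2},\qquad C_\alpha,c_\alpha>0.
\end{equation}

\begin{corollary}\label{cor:matern}
For the process \eqref{eq:matern} and either choice of scale,
$$\E_0\int d_n(f,f_0)^2\,d\Pi_{n,m}(f|\bY)\lesssim n^{-\frac{2\beta}{2\beta+1}}+\frac{m\log n}n.$$
In Gaussian regression the same bound holds for $\|f-f_0\|_n^2$.
\end{corollary}

Hence \eqref{eq:minimax} holds whenever $m\lesssim J/\log n$, which contains Corollaries~8 and~9 of \cite{SHV}. Corollaries~\ref{cor:ibm} and~\ref{cor:matern} are proved together in Appendix~\ref{app:examples}.

\section{Discussion}\label{sec:discussion}
The corollaries are somewhat stronger than their counterparts in \cite{SHV}. They bound the posterior risk at every sample size. They do not need $\beta>1/2$, or a half-integer Mat\'ern regularity. In the adaptive case they allow $m$ up to the order $n^{1/(2\beta+1)}/\log n$, rather than $o(n^{1/(2\alpha+1)}/\log n)$.

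Furthermore, the bound for machine $k$ involves $f_0$ only on $I^{(k)}$. Under \eqref{eq:hyper}, if $f_0$ agrees on that cell with a function in a fixed ball of $C^\beta([0,1])$, then the local loss $H_k/N$ obeys the bound of the corollaries, however rough $f_0$ is elsewhere. This is a form of the adaptation to local regularity that was observed numerically in \cite{SHV}.

\appendix

\section{Proofs of the general results}\label{app:general}
We fix a cell and drop the index $k$. Sums and products over $i$ refer to this cell, and $\|\cdot\|$ is its supremum norm. Let
$$L(f)=\prod_i\frac{p_{f,i}}{p_{f_0,i}}(Y_i),\qquad Z=\int L\,d\Pi,$$
so that $\E_0L(f)\le1$ and the local posterior is $L\,d\Pi/Z$. Write $a=N\eps_n^2$. In model \eqref{eq:model} let $\xi_i=Y_i-b'(f_0(x_i))$ be the centred observations.

\subsection{Proof of Theorem~\ref{thm:adapt}}\label{sec:proof:adapt}
Put $\delta=(\kappa-1-A)/2$. Let $\eta=A'/(\delta^2a)$ in the first case of \eqref{eq:m}, and $\eta=e^{-\delta^2a/(2c)}$ in the second. We prove below that, for every measurable set $S$ and every $f_1\in S$,
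\begin{gather}
\E_0\Bigl(\int_SL\,d\Pi\Bigr)^{1/2}\le\exp\Bigl\{\frac12\sup_{f\in S}H(f,f_1)-\frac14H(f_1,f_0)\Bigr\},\label{eq:piece}\\
P_0\bigl(Z<e^{-(\kappa-\delta)a}\bigr)\le\eta.\label{eq:evidence}
\end{gather}

Let $\mathcal A=\{f:H(f,f_0)>Ma\}$. By \eqref{eq:ent}, the set $\mathcal A\cap\cF_n$ splits into at most $e^{c_2a}$ nonempty sets $S_j$ of diameter at most $2c_1\eps_n$. The squared Hellinger distance is at most the Kullback--Leibler divergence, so $H\le4Ac_1^2a$ on $S_j\times S_j$. Since a probability is at most its square root,
$$\Pi(\mathcal A|\bY)\le Z^{-1/2}\Bigl[\Bigl(\int_{\cF_n^c}L\,d\Pi\Bigr)^{1/2}+\sum_j\Bigl(\int_{S_j}L\,d\Pi\Bigr)^{1/2}\Bigr].$$
Therefore \eqref{eq:evidence}, \eqref{eq:rem} and \eqref{eq:piece} give
$$\E_0\Pi(\mathcal A|\bY)\le\eta+e^{(\kappa-\delta)a/2}\bigl[e^{-\kappa a/2}+e^{(c_2+2Ac_1^2-M/4)a}\bigr]=\eta+2e^{-\delta a/2}.$$
If $d_n(f,f_0)^2>M\eps_n^2$, then $H_k(f,f_0)>Ma$ for some $k$. Hence the left side of \eqref{eq:contract} is at most $m(\eta+2e^{-\delta a/2})$. This tends to zero, because $a/m\to\infty$ in the first case of \eqref{eq:m}, while $a/\log n\to\infty$ and $m\le n$ in the second.

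\paragraph{Proof of \eqref{eq:piece}.}
For given $i$, let $s,t,z$ be the square roots of $p_{f_0,i},p_{f_1,i},p_{f,i}$, and let $V_i=\frac{s+t}{2s}(Y_i)$. Where $s+t>0$, completing the square gives
$$\frac{2sz^2}{s+t}=z^2+(z-t)^2+\frac{t(s-t)}2-\frac{2t}{s+t}\Bigl(z-\frac{s+t}2\Bigr)^2.$$
We drop the last term and integrate; the remaining terms are nonnegative where $s=t=0$. Since $\int st=1-h_i(f_1,f_0)^2/2$, we obtain
$$\E_0\Bigl[\frac{p_{f,i}}{p_{f_0,i}}(Y_i)\frac1{V_i}\Bigr]\le1+h_i(f,f_1)^2-\frac{h_i(f_1,f_0)^2}4,\qquad
\E_0V_i=1-\frac{h_i(f_1,f_0)^2}4.$$
With $V=\prod_iV_i$, the Cauchy--Schwarz inequality bounds the square of the left side of \eqref{eq:piece} by $\E_0V\cdot\int_S\E_0[L(f)/V]\,d\Pi(f)$. Independence and $1+x\le e^x$ now give \eqref{eq:piece}.

\paragraph{Proof of \eqref{eq:evidence}.}
Let $\nu$ be $\Pi$ conditioned on $\|f-f_0\|\le\eps_n$, and let $X_i=\int\log(p_{f,i}/p_{f_0,i})(Y_i)\,d\nu(f)$. These variables are independent, with $\E_0X_i\ge-A\eps_n^2$ and $\var_0X_i\le A'\eps_n^2$. By \eqref{eq:mass} and Jensen's inequality,
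$$\log Z\ge-a+\sum_iX_i\ge-(1+A)a+X,\qquad X=\sum_i(X_i-\E_0X_i).$$
As $\kappa-\delta=1+A+\delta$, it suffices to bound $P_0(X<-\delta a)$. Chebyshev's inequality gives $A'/(\delta^2a)$. In model \eqref{eq:model} we have $X=\sum_iw_i\xi_i$, with constants $|w_i|\le\eps_n$. With $\vartheta=f_0(x_i)$,
$$\log\E_0e^{t\xi_i}=b(\vartheta+t)-b(\vartheta)-tb'(\vartheta)\le ct^2/2,$$
so Chernoff's bound gives $e^{-\delta^2a/(2c)}$.\qed

\subsection{Proof of Theorem~\ref{thm:nonadapt}}\label{sec:proof:nonadapt}
We check \eqref{eq:rem}--\eqref{eq:ent} with $\kappa=A+2$ and with $2\eps_n$ in place of $\eps_n$, by the argument of \cite{vdVvZ08}. Let $U=\{f:\|f\|<\eps_n\}$, so that $\Pi(U)\ge e^{-a}$, and let $\HH_1$ be the unit ball of $\HH$.

If $\|h-f_0\|\le\eps_n$, then $h+U$ lies within $2\eps_n$ of $f_0$. Lemma~\ref{lem:gaussian}(i), optimised over such $h\in\HH$, gives $\Pi(\|f-f_0\|\le2\eps_n)\ge e^{-a}$, which implies \eqref{eq:mass}. Take $\cF_n=U+t\HH_1$ with $t=\sqrt{2a}+\sqrt{8\kappa a}$. Lemma~\ref{lem:gaussian}(ii) and the bound $\Phi(-x)\le e^{-x^2/2}$, $x\ge0$, give $\Pi(\cF_n^c)\le e^{-4\kappa a}$, which is \eqref{eq:rem}. Finally, if $h_1,\ldots,h_q\in t\HH_1$ are $2\eps_n$-separated, then the sets $h_j+U$ are disjoint, and each has mass at least $e^{-a-t^2/2}$ by Lemma~\ref{lem:gaussian}(i). Thus $\log q\le a+t^2/2$, a constant multiple of $a$. A maximal such family is a $3\eps_n$-net for $\cF_n$, which gives \eqref{eq:ent}.\qed

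\subsection{Proof of Theorem~\ref{thm:risk}}\label{sec:proof:risk}
Let $F(f)=L\bigl((f+f_0)/2\bigr)$, so that $\E_0F(f)=1$. By \eqref{eq:model},
$$F^2=Le^R,\qquad\text{where}\quad R(f)=\sum_i\Bigl[b(f)+b(f_0)-2b\Bigl(\frac{f+f_0}2\Bigr)\Bigr](x_i).$$
The $i$th term of $R$ equals $-2\log\int\sqrt{p_{f,i}p_{f_0,i}}\ge h_i(f,f_0)^2$, and in Gaussian regression $R(f)=|f-f_0|^2/(4\sigma^2)$. So it suffices to bound the posterior mean of $R$. The data enter $\log F$ only through an affine function of $f$, so $b''\le c$ implies
\begin{equation}\label{eq:mid}
F(f)^2\le e^{c|v|^2/4}F(f+v)F(f-v),\qquad f,v\in\RR^N.
\end{equation}

Also $\log L(f)\ge\langle\xi,f-f_0\rangle-c|f-f_0|^2/2$. Jensen's inequality for the probability measure $d\nu=e^{\cE-c|f-f_0|^2/2}\,d\Pi$ gives $\log Z\ge-\cE+\langle\xi,\int(f-f_0)\,d\nu\rangle$, whence $\E_0\log Z\ge-\cE$. Now regard $\Pi$ as the joint law of $(f,\tau)$. For a function $\Psi$ of this pair, Jensen's inequality for the posterior gives
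\begin{equation}\label{eq:jensen}
\E_0\int\Psi\,d\Pi(\cdot|\bY)\le\cE+\E_0\log\int e^\Psi L\,d\Pi.
\end{equation}
We apply this twice. First, $\Psi=\lambda\Gamma$ and $\E_0L=1$ give
$$\E_0\int\Gamma\,d\Pi(\cdot|\bY)\le\frac1\lambda\Bigl(\cE+\log\int e^{\lambda\Gamma}\,dQ\Bigr),$$
which we may assume to be finite. Second, take $\Psi=R-\Gamma$. Let $S_j=\int F\,d\gamma_{4K_{2^j}}$, so that $\E_0S_j=1$. For $2^{j-1}<\tau\le2^j$ we have $K_\tau\preceq2K_{2^j}$, and hence $\int F^2\,d\gamma_{K_\tau}\le e^{\Delta(2^j)}S_j^2$, by \eqref{eq:mid} and Lemma~\ref{lem:square} below. Consequently
$$\int e^{R-\Gamma}L\,d\Pi=\int e^{-\Gamma(\tau)}\int F^2\,d\gamma_{K_\tau}\,dQ(\tau)\le\sum_{j\in\ZZ}e^{-|j|}S_j^2\le\Bigl(\sum_{j\in\ZZ}e^{-|j|/2}S_j\Bigr)^2.$$
The expected logarithm of the right side is at most $2\log\sum_je^{-|j|/2}<4$. So \eqref{eq:jensen} gives $\E_0\int(R-\Gamma)\,d\Pi(\cdot|\bY)\le\cE+4$. Adding the two bounds proves the theorem.\qed

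\begin{lemma}\label{lem:square}
Let $\theta\ge0$, and let $F:\RR^N\to[0,\infty)$ be measurable with $F(x)^2\le e^{\theta|v|^2}F(x+v)F(x-v)$ for all $x,v$. If $0\preceq K\preceq\bar K$, then
$$\int F^2\,d\gamma_K\le\det(I+2\theta\bar K)\Bigl(\int F\,d\gamma_{2\bar K}\Bigr)^2.$$
\end{lemma}

\begin{proof}
Take independent $x\sim\gamma_K$, $w\sim\gamma_{\bar K-K}$ and $y,v\sim\gamma_{\bar K}$. Both $x+w$ and $x-w$ are distributed as $y$, while $y+v$ and $y-v$ are independent with law $\gamma_{2\bar K}$. Hence, using the Cauchy--Schwarz inequality in the first line,
\begin{align*}
\E F(x)^2\,\E e^{-\theta|w|^2}&\le\E\bigl[F(x+w)F(x-w)\bigr]\le\E F(y)^2,\\
\E F(y)^2\,\E e^{-\theta|v|^2}&\le\E\bigl[F(y+v)F(y-v)\bigr]=\Bigl(\int F\,d\gamma_{2\bar K}\Bigr)^2.
\end{align*}
By \eqref{eq:gauss}, both exponential moments are at least $\det(I+2\theta\bar K)^{-1/2}$.
\end{proof}

\subsection{The constant in Remark~\ref{rem:const}}\label{sec:const}
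Consider Gaussian regression with $\sigma^2<1/8$, $m=1$, $x_i=i/n$, $f_0=0$ and $\eps_n=n^{-1/3}$. Let the prior give mass $1-e^{-4a}$ to the constant function $\eps_n$, and mass $e^{-4a}$ to a process with i.i.d.\ $\mathcal N(0,n^{-1/2})$ values at the design points. This is a randomly rescaled, non-centred Gaussian process: take $G_t=\eps_n$ for $t\le1$ and $G_t=n^{-1/4}\zeta_{\lceil t\rceil}$ for $t>1$, and let $\tau$ range over $(0,1)\cup(n,n+1)$. Conditions \eqref{eq:m} and \eqref{eq:rem}--\eqref{eq:ent} hold with $\kappa=4$ and a one-point sieve.

The two components contribute $\exp\{-a/(2\sigma^2)+O_P(\sqrt a)\}$ and $\exp\{-4a+O_P(1)\}$ to $Z$, so the posterior weight of the second tends to one in probability. Under its posterior the $f(x_i)$ are independent and normal, with variances asymptotic to $n^{-1/2}$. Thus $d_n(f,f_0)\gtrsim n^{-1/4}\gg\eps_n$ with posterior probability tending to one.

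\section{Proofs for the examples}\label{app:examples}
We prove Corollaries~\ref{cor:ibm} and~\ref{cor:matern} together. Fix a cell $I^{(k)}$ and write $\Lambda=\log n+\log(1+B^2)+B^{-2}$, with $B=1$ in the Mat\'ern case.

Theorem~\ref{thm:risk} applies to both processes. For \eqref{eq:ibm}, $K_\tau$ is a sum of fixed covariance matrices multiplied by nonnegative powers of $\tau$. For \eqref{eq:matern}, $\tau K_\tau$ comes from the spectral density $\rho(\omega/\tau)$, which increases with $\tau$. We prove below that
\begin{align}
\Delta(\tau)&\lesssim u(\tau)+\Lambda&&\text{for all }\tau>0,\label{eq:det}\\
-\log\int e^{-c|f-f_0|^2/2}\,d\gamma_{K_\tau}(f)&\lesssim J/m+\Lambda&&\text{for }\tau\asymp\tau_n.\label{eq:approx}
\end{align}

Since $m\le n$, we have $u(\tau)\ge\tau^{2\alpha/(2\alpha+1)}/n$, and so
\begin{equation}\label{eq:logtau}
\log(1+\tau)\lesssim u(\tau)+\log n.
\end{equation}
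With \eqref{eq:det} and $u(2\tau)\le2u(\tau)$, this gives $\Gamma(\tau)\lesssim u(\tau)+\Lambda+\log(1+1/\tau)$.

For a deterministic scale it follows that $\Gamma(\tau)$ and $\cE$ are both $\lesssim J/m+\Lambda$, and we take $\lambda=1$. For a random scale, \eqref{eq:hyper} and $\tau_n\ge1$ give $Q([\tau_n,2\tau_n])\ge n^{-D_0}e^{-2D_1J/m}$, so that again $\cE\lesssim J/m+\Lambda$, by \eqref{eq:approx}. For a sufficiently small constant $\lambda>0$,
$$\int e^{\lambda\Gamma}\,dQ\le n^{D_0}e^\Lambda\int_0^\infty(1+1/\tau)^{1/2}e^{-D_2u(\tau)/2}\,d\tau,$$
and the last integral is at most a fixed power of $n$, by the lower bound on $u$.

In both cases Theorem~\ref{thm:risk} bounds the risk of each machine by a multiple of $J/m+\Lambda$. Summing over $k$ and dividing by $n$ gives $J/n+m\Lambda/n$, as claimed.

\paragraph{Proof of \eqref{eq:det}.}
Let $r=\lfloor\alpha\rfloor+1$. On every interval $[t_0,t_0+\delta]\subset[0,\infty)$ there is a random polynomial $P$ of degree less than $r$ with
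$$\E\bigl(G_t-P(t)\bigr)^2\lesssim\delta^{2\alpha},\qquad t_0\le t\le t_0+\delta.$$
For \eqref{eq:ibm}, take $P(t)=G_t-\int_{t_0}^t(t-s)^\ell\,dW_s/\ell!$. For \eqref{eq:matern}, start from the spectral representation of $G_t$, and replace $e^{i\omega t}$ by its Taylor polynomial at $t_0$ of degree $r-1$ if $|\omega|\delta\le1$, and by zero otherwise. The mean squared error is at most $\int\min(1,|\omega\delta|^{2r})\rho(\omega)\,d\omega\lesssim\delta^{2\alpha}$, because $\rho(\omega)\lesssim|\omega|^{-2\alpha-1}$ and $0<\alpha<r$.

Cut $\tau I^{(k)}$ into $q$ equal intervals. The piecewise polynomials of degree less than $r$, evaluated at the points $\tau x_i$, form a subspace $\mathcal V\subset\RR^N$ of dimension at most $rq$. Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $K_\tau$, followed by zeros, and write $u=u(\tau)$. Since principal components minimise the mean squared distance to a subspace,
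$$q\,\mu_{(r+1)q}\le\sum_{i>rq}\mu_i\le\int\operatorname{dist}(f,\mathcal V)^2\,d\gamma_{K_\tau}(f)\lesssim N\Bigl(\frac\tau{mq}\Bigr)^{2\alpha}=\frac{u^{2\alpha+1}}{q^{2\alpha}}.$$
We bound the first $r$ eigenvalues by the trace and group the others in blocks of $r+1$. For some constant $C$, this gives
$$\Delta(\tau)\le r\log(1+2c\tr K_\tau)+(r+1)\sum_{q\ge1}\log\bigl(1+C(u/q)^{2\alpha+1}\bigr).$$
The sum is at most $u\int_0^\infty\log(1+Cx^{-2\alpha-1})\,dx\lesssim u$. The first term is $\lesssim u+\Lambda$, by \eqref{eq:logtau} and the bound $\tr K_\tau\lesssim n(1+B^2)(1+\tau)^{2\alpha}$.

\paragraph{Proof of \eqref{eq:approx}.}
Extend $f_0$ to a compactly supported function in $C^\beta(\RR)$, and expand $f_0(\cdot/\tau)$ in the basis of Lemma~\ref{lem:wavelet}, with $p>\alpha+1$. The coefficients of the scaling functions are $\lesssim1$. By Taylor's formula and the vanishing moments, the wavelet coefficients at level $l$ are $\lesssim\tau^{-\beta}2^{-l(\beta+1/2)}$. In particular the series converges uniformly.

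Let $h$ be the sum of the terms whose support meets $\tau I^{(k)}$ and whose level satisfies $2^l\le J/\tau_n$. Level $0$ qualifies, as $J\ge\tau_n$. Then:
\begin{itemize}
\item On $I^{(k)}$ we have $|h(\tau x)-f_0(x)|\lesssim\sum_{2^l>J/\tau_n}(\tau2^l)^{-\beta}\lesssim J^{-\beta}$.
\item The number of terms in $h$ is $\lesssim\sum_{2^l\le J/\tau_n}(1+2^l\tau/m)\lesssim\log n+J/m$.
\item The coefficients of $h$ at level $l$ are $\lesssim2^{-l(\alpha+1/2)}$, since $\tau^{-\beta}2^{l(\alpha-\beta)}\lesssim J^{\alpha-\beta}\tau_n^{-\alpha}=1$.
\end{itemize}
The last two facts give $\|h\|^2_{H^{\alpha+1/2}(\RR)}\lesssim\log n+J/m$, and $|h^{(j)}(0)|\lesssim\sum_l2^{l(j-\alpha)}\lesssim1$ for integers $0\le j<\alpha$. By Lemma~\ref{lem:rkhs} with $T=\tau$, we have $\|h\|_\HH^2\lesssim J/m+\Lambda$ for both processes.

Let $h_\tau$ be the vector $(h(\tau x_i))$. We use $|f-f_0|^2/2\le|f-h_\tau|^2+|h_\tau-f_0|^2$, then Lemma~\ref{lem:gaussian}(i), and then \eqref{eq:gauss}, to find
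$$-\log\int e^{-c|f-f_0|^2/2}\,d\gamma_{K_\tau}(f)\le c|h_\tau-f_0|^2+\tfrac12\|h\|_\HH^2+\tfrac12\Delta(\tau).$$
The first term is $\lesssim NJ^{-2\beta}=J/m$, the second was just bounded, and the third is $\lesssim J/m+\Lambda$ by \eqref{eq:det}.\qed

\section{Auxiliary lemmas}\label{app:aux}

\begin{lemma}[Cameron--Martin and Borell; see Section 5 of \cite{vdVvZrkhs}]\label{lem:gaussian}
Let $G$ be a centred Gaussian element of a separable Banach space, with RKHS $\HH$ and RKHS unit ball $\HH_1$.
\begin{itemize}
\item[(i)] For $h\in\HH$ and every even measurable $\varphi\ge0$, $\E\varphi(G-h)\ge e^{-\|h\|_\HH^2/2}\E\varphi(G)$.
\item[(ii)] For every open set $U$ and $t\ge0$, $\Pr(G\in U+t\HH_1)\ge\Phi\bigl(\Phi^{-1}(\Pr(G\in U))+t\bigr)$, where $\Phi$ is the standard normal distribution function.
\end{itemize}
\end{lemma}

Part (i) is usually stated for indicators of symmetric sets, and extends to $\varphi$ by integrating over level sets. Part (ii) is used only for Theorem~\ref{thm:nonadapt}.

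\begin{lemma}[see Lemmas 11.29 and 11.35 of \cite{GvdV17}]\label{lem:rkhs}
Consider the process \eqref{eq:ibm} or \eqref{eq:matern} on an interval $[0,T]$. The restriction of a real function $h\in H^{\alpha+1/2}(\RR)$ belongs to its RKHS, and, in the two cases respectively,
$$\|h\|_\HH^2=\frac1{B^2}\sum_{j=0}^\ell h^{(j)}(0)^2+\int_0^Th^{(\ell+1)}(t)^2\,dt,\qquad
\|h\|_\HH^2\le\int\frac{|\hat h|^2}\rho\asymp\|h\|^2_{H^{\alpha+1/2}(\RR)},$$
where $h(t)=\int e^{i\omega t}\hat h(\omega)\,d\omega$.
\end{lemma}

\begin{lemma}[Daubechies wavelets; see \cite{Meyer}]\label{lem:wavelet}
For every integer $p\ge1$ there are compactly supported, $p$ times continuously differentiable functions $\chi$ and $\psi$, with $\psi$ orthogonal to the polynomials of degree at most $p$, such that the scaling functions $\chi(\cdot-s)$ and the wavelets $2^{l/2}\psi(2^l\cdot-s)$, for $s\in\ZZ$ and levels $l\ge0$, form an orthonormal basis of $L_2(\RR)$. Count the scaling functions at level $0$. Then, for $0<r<p$, the squared norm $\|h\|^2_{H^r(\RR)}$ is equivalent to the sum of the squared coefficients of $h$, weighted by $4^{lr}$ at level $l$.
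\end{lemma}

\end{document}
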